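\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dn}{\mathbf{d}}
\newcommand{\diag}{\mathrm{diag}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{Homogeneous PID Control of the Double Integrator:\\
The Exact Set of Gains That a Norm Can Stabilize}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A homogeneous PID (hPID) controller is specified by three gains, a degree $\mu$ and a homogeneous norm. The norm is usually treated as a secondary choice, with stability inherited from a linear PID. This paper asks for which gains some norm gives a stable loop. For the double integrator with a constant load and any nonzero $\mu\in(-1/2,1)$, such a norm exists if and only if $k_p^2+4k_ik_d>0$ and the cubic $(1-\mu^2)\lambda^2(\lambda+k_d)+(1+\mu)k_p\lambda+k_i$ is positive for $\lambda\ge0$. The Routh--Hurwitz inequality is not required: all positive gains qualify, as do PI controllers with positive gains and some controllers whose proportional and derivative gains both have the wrong sign. In contrast, no gains are stabilizing for all norms. For gains that are not marginal for the linear loop, reversing the linear verdict at small $\mu$ requires a norm of logarithmic distortion at least of order $1/|\mu|$. This order suffices when the two conditions hold at $\mu=0$. Finally, with any fixed positive gains, one norm regulates a joint over any prescribed compact range of inertias, while no norm does so for arbitrarily large inertias.
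\end{abstract}

\section{Introduction}

Robotic manipulators are commonly driven, joint by joint, by Proportional-Integral-Derivative (PID) regulators. Once the known dynamics are compensated, a joint is modeled as a double integrator with an unknown constant load. A linear PID with gains $k_p,k_d,k_i$ regulates this model exactly when the gains are positive and satisfy the Routh--Hurwitz inequality $k_pk_d>k_i$. A test of the same form is exact for large classes of uncertain nonlinear plants under linear PID control \cite{ZZG}.

Homogeneous control replaces linearity by a dilation symmetry, which permits finite-time or nearly fixed-time regulation \cite{BB,Pol}. A convenient design method is to upgrade a linear controller by multiplying its gains by powers of a homogeneous norm \cite{WPZ}. The resulting homogeneous PID (hPID) was analyzed in \cite{ZPZ} for canonical norms induced by quadratic forms. Luna, Chairez and Polyakov \cite{LCP} admitted arbitrary homogeneous norms. They showed that a stabilizing linear PID remains stabilizing for degrees near zero, and tested the controller on a mobile manipulator. For the related fractional-power controllers with discontinuous integral action, sufficient gain conditions have been derived from Lyapunov functions \cite{Mor} and, recently, from exact sum-of-squares certificates \cite{ZMH}.

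The upgrade results start from stabilizing linear gains and show that the norm does no harm. Admitting all norms, however, gives the designer a free function in addition to three gains. This suggests a different question: \emph{at a given degree, which gains are stabilizing for some norm, and which for every norm?} To our knowledge it has not been considered. We answer both parts completely for the double integrator.

Two ingredients of the answer are classical. First, modulating a gain according to the phase of the error can remove energy from an oscillation. This is used in variable structure control \cite{Utk} and in nonlinear PID control \cite{ANK}, and Brockett's problem \cite{Bro} concerns the analogous use of time-varying gains. Here a single scalar multiplies all three gains, with prescribed powers, and it has access neither to time nor to the integrator state. Second, the form $\dot\epsilon^2-2\epsilon\ddot\epsilon$ is a standard tool in the oscillation theory of third-order linear equations \cite{Laz}. We use a version of it both as an obstruction and as a measure of amplitude.

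The contributions, for nonzero degrees in $(-1/2,1)$, are the following.
\begin{itemize}
\item The gains for which some norm stabilizes the loop are characterized by two explicit conditions (Theorem~\ref{th:main}). They form a much larger set than the Routh--Hurwitz region.
\item For all gains there is a norm that fails to stabilize (Theorem~\ref{th:bad}). The upgrade theorem of \cite{LCP} therefore cannot be uniform in the norm. Theorem~\ref{th:dist} gives its sharp order of uniformity and a converse.
\item With fixed positive gains, the norm alone can provide any finite payload range, but not an infinite one (Theorem~\ref{th:mass}).
\end{itemize}

Section II collects the facts about homogeneous systems that are needed. Section III constructs the norms and proves the stability results. Section IV treats a joint with unknown payload, and Section V concludes.

\section{Preliminaries on homogeneous systems}

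\subsection{Dilations and norms}

Throughout, $\mu\in(-1/2,1)$, $|\cdot|$ is the Euclidean norm, and
\[
\dn(s)=\diag(e^{(1-\mu)s},e^{s}),\qquad
\tilde\dn(s)=\diag(e^{(1-\mu)s},e^{s},e^{(1+\mu)s}).
\]
As in \cite{LCP}, a \emph{$\dn$-homogeneous norm}, or simply a \emph{norm}, is a continuous positive definite function on $\R^2$ such that $\|\pm\dn(s)\xi\|_\dn=e^s\|\xi\|_\dn$. The triangle inequality is not required. We call a norm \emph{smooth} if it is $C^\infty$ away from the origin.

In $\R^3$ we use the canonical homogeneous norm $R$, defined by $|\tilde\dn(-\ln R(x))x|=1$ and $R(0)=0$. It is smooth in $(\mu,x)$ for $x\ne0$.

\subsection{Stability and robustness}

A \emph{homogeneous system} is an equation $\dot x=g(x)$ with $g$ continuous on $\R^3$ and $g(\tilde\dn(s)x)=e^{\mu s}\tilde\dn(s)g(x)$. Solutions need not be unique, and global asymptotic stability (GAS) refers to all of them. A GAS system is finite-time stable if $\mu<0$ and nearly fixed-time stable if $\mu>0$ \cite{Pol}. Two systems are \emph{close} if their degrees are close and their fields are uniformly close on the unit sphere.

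A \emph{normalized solution} is a solution of $dx/d\tau=R(x)^{-\mu}g(x)$ in $\R^3\setminus\{0\}$. These are the nonzero parts of the original solutions after a change of time. Since $d\ln R/d\tau$ is bounded, they extend to all $\tau\ge0$. Their dilations are again normalized solutions. The Arzel\`a--Ascoli theorem gives the following \emph{compactness property}. If a sequence of systems converges, then any sequence of their normalized solutions starting on the unit sphere has a subsequence converging, locally uniformly, to a normalized solution of the limit system.

Parts (a) and (b) below are versions of known facts \cite{Ros,BB}. We include the proof because the dilation is allowed to vary.

\begin{lemma}\label{l:rob}
(a) A homogeneous system is GAS if and only if $\inf_{\tau\ge0}R(x(\tau))=0$ for every normalized solution.

(b) Every system sufficiently close to a GAS system is GAS.

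(c) Let $W$ be continuous, $\tilde\dn$-homogeneous of degree $2$ and positive somewhere. Suppose that $W(x(1))>W(x(0))$ for every normalized solution with $W(x(0))\ge0$. Then no sufficiently close system is GAS.
\end{lemma}

\pf In a GAS system $R$ is bounded above along each solution. If it were also bounded away from zero, then $t\to\infty$ as $\tau\to\infty$, contradicting attractivity.

Conversely, suppose that the infimum always vanishes. By compactness there is $\tau_1$ such that every normalized solution from the unit sphere enters $\{R<1/2\}$ by time $\tau_1$. Iterating and dilating gives $R(x(\tau))\le Ce^{-c\tau}R(x(0))$ with $c>0$, which implies GAS. By compactness again, the same $\tau_1$ serves all sufficiently close systems. This proves (a) and (b).

In (c), compactness gives $c>0$ such that $W(x(1))\ge W(x(0))+2c$ whenever $|x(0)|=1$ and $W(x(0))\ge0$. For a nearby system, extend $W$ from the unit sphere using that system's dilation. The inequality then persists with $c$ in place of $2c$. If $W(x(0))>0$, it follows that $W(x(n))$ increases with $n$. Hence $\inf R>0$, and (a) applies. \done

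\section{Homogeneous PID control with a free norm}

\subsection{The closed-loop system}

Consider the error equation $\ddot\epsilon=u+p$, where $p$ is an unknown constant, under the hPID law
\begin{equation}\label{eq:hpid}
u=-k_p\|\xi\|_\dn^{2\mu}\epsilon-k_d\|\xi\|_\dn^{\mu}\dot\epsilon
-k_i\int\|\xi\|_\dn^{3\mu}\epsilon\,dt,\qquad \xi=(\epsilon,\dot\epsilon)^\top .
\end{equation}
The gains $k=(k_p,k_d,k_i)\in\R^3$ are the negatives of $K_{\rm p},K_{\rm d},K_{\rm i}$ in \cite{LCP}. Let $(x_1,x_2)^\top=\xi$, let $x_3$ be the sum of $p$ and the integral term, and put $\omega(\xi)=\|\xi\|_\dn^\mu$. Then
\begin{equation}\label{eq:cl}
\dot x_1=x_2,\qquad
\dot x_2=x_3-k_p\omega^2x_1-k_d\omega x_2,\qquad
\dot x_3=-k_i\omega^3x_1 .
\end{equation}

It is useful to allow in \eqref{eq:cl} any \emph{bandwidth}, meaning an even continuous function $\omega:\R^2\setminus\{0\}\to[0,\infty)$ with $\omega(\dn(s)\xi)=e^{\mu s}\omega(\xi)$. A bandwidth is determined by its values on the unit circle. For $\mu\ne0$, the positive bandwidths are exactly the $\mu$th powers of norms. Writing $\xi=\dn(\ln\rho)v$ with $|v|=1$, we have
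\[
\omega^2x_1=\rho^{1+\mu}\omega(v)^2v_1,\qquad
\omega x_2=\rho^{1+\mu}\omega(v)v_2,\qquad
\omega^3x_1=\rho^{1+2\mu}\omega(v)^3v_1 .
\]
These terms extend continuously by zero at $\xi=0$. Thus \eqref{eq:cl} is a homogeneous system, and it depends continuously on $\mu$, on $k$ and on the restriction of $\omega$ to the unit circle.

Two objects govern its stability. The first is the cubic
\[
\chi_\mu(\lambda)=(1-\mu^2)\lambda^2(\lambda+k_d)+(1+\mu)k_p\lambda+k_i ,
\]
which for $\mu=0$ is the characteristic polynomial of the linear loop. The second is $H=x_2^2-2x_1x_3$, which is homogeneous of degree $2$ and satisfies
\begin{equation}\label{eq:H}
\dot H=2\omega\,\bigl(k_i\omega^2x_1^2-k_p\omega x_1x_2-k_dx_2^2\bigr).
\end{equation}
The corresponding conditions on the gains are
\begin{align}
&\chi_\mu(\lambda)>0\quad\text{for all }\lambda\ge0, \tag{C1}\label{C1}\\
&k_p^2+4k_ik_d>0. \tag{C2}\label{C2}
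\end{align}
Condition \eqref{C1} implies $k_i>0$. Under it, \eqref{C2} holds if and only if there is $r\ne0$ with
\begin{equation}\label{eq:r}
k_d+k_pr-k_ir^2>0 .
\end{equation}

\subsection{Design of the norm}\label{ss:design}

Fix a compact set $\mathcal K$ of gains that satisfy \eqref{C1}, and \eqref{eq:r} with a common $r\neq0$. In this subsection all choices, estimates and limits are uniform in $k\in\mathcal K$, and $\mu=0$ is allowed.

The bandwidth will vanish except in three windows, which the error visits between consecutive zero crossings. A \emph{kick} shifts the integrator state at almost no cost in amplitude. A \emph{brake} forces the error to return to zero. A \emph{damper} reduces the amplitude, and steers the integrator state into the range where this reduction is guaranteed.

Put $\beta=1/(1-\mu)>1/2$ and $\alpha=2\beta-1=(1+\mu)\beta$. A \emph{profile} is a smooth, compactly supported function $f:\R\to[0,\infty)$. It defines the bandwidth
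\[
\omega_f(\xi)=x_1^{\beta-1}f(x_2x_1^{-\beta})\qquad(x_1>0),
\]
extended evenly and by zero on $x_1=0$. This bandwidth is smooth away from the origin.

In $\{x_1>0\}$ set $\phi=x_2x_1^{-\beta}$ and $\zeta=-x_3x_1^{-\alpha}$, and let a prime denote $x_1^{1-\beta}\,d/dt$. Then $(\ln x_1)'=\phi$, and \eqref{eq:cl} reduces to the smooth planar system
\begin{equation}\label{eq:pl}
\phi'=-D,\qquad \zeta'=k_if^3-\alpha\phi\zeta,\qquad
D:=\zeta+\beta\phi^2+k_d\phi f+k_pf^2,
\end{equation}
where $f=f(\phi)$. Direct substitution gives
\begin{equation}\label{eq:E}
\Bigl(\zeta-\frac\alpha2\phi^2\Bigr)'=E(\phi):=
\begin{cases}
f^3\chi_\mu(\beta\phi/f),& f>0,\\
\alpha\beta\phi^3,& f=0.
\end{cases}
\end{equation}
The function $E$ is continuous. By \eqref{C1} it is positive for $\phi>0$, and also at $\phi=0$ if $f(0)>0$.

\begin{lemma}\label{l:mono}
Let $f(0)>0$.

(a) In $U=\{\phi>0\}\cup\{\zeta\ge0\}$, $D'>0$ at every zero of $D$. In particular, $D>0$ persists while a solution stays in $U$.

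(b) The phase $\phi$ cannot remain forever in a bounded subset of $[0,\infty)$.

(c) If $\zeta\ge0$ at some instant, then $\zeta$ remains nonnegative, $\phi\to-\infty$, and $x$ reaches the plane $x_1=0$ with $x_2<0$.
\end{lemma}

\pf (a) At a zero of $D$ we have $D'=\zeta'=E(\phi)$, which is positive if $\phi>0$. If $\phi\le0\le\zeta$, then $\zeta'=k_if^3+\alpha|\phi|\zeta$. This can vanish together with $D$ only if $f=\phi=\zeta=0$, which is excluded.

(b) The equation for $\zeta$ is linear, so a solution with bounded $\phi$ exists for all future times. If $\phi$ stayed in $[0,L]$, then \eqref{eq:E} would give $\zeta\to\infty$. Hence $\phi'\to-\infty$, a contradiction.

(c) Since $x_3$ is nonincreasing, both $\zeta\ge0$ and $\zeta>0$ persist. The phase is bounded above because $D>0$ for large $\phi$, and it is eventually monotone by (a). Suppose that it has a finite limit. By (b) it eventually lies in some $[-L,0]$, where $\zeta$ is nondecreasing. If $\zeta$ becomes positive, then $\zeta'$ is bounded away from zero, and again $\phi'\to-\infty$. If $\zeta\equiv0$, then $f(\phi)\equiv0$, so $\phi<0$ and $\phi'=-\beta\phi^2$. Both cases contradict the finite limit. Thus $\phi$ leaves the support of $f$, after which $x_2<0$ and $\dot x_2=x_3\le0$. \done

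Let $\Phi=\phi^2+2\zeta$, so that $H=x_1^{2\beta}\Phi$. Where $H>0$, define the \emph{amplitude} $a$ and the \emph{ratio} $y$ by
\[
a=\sqrt H,\qquad y=-x_3a^{-1-\mu}=\zeta\,\Phi^{-(1+\mu)/2}.
\]
We have
\begin{equation}\label{eq:grad}
\partial_\zeta y=\Phi^{-(3+\mu)/2}\bigl(\phi^2+(1-\mu)\zeta\bigr)>0,\qquad
\partial_\phi y=-(1+\mu)\phi\zeta\,\Phi^{-(3+\mu)/2}.
\end{equation}
For fixed $\phi\ne0$, the map $\zeta\mapsto y$ is an increasing bijection of $(-\phi^2/2,\infty)$ onto $\R$. With $Q=f\,(k_d\phi^2+k_p\phi f-k_if^2)$, equations \eqref{eq:cl} and \eqref{eq:H} give
\begin{equation}\label{eq:ay}
(\ln a)'=-\frac Q\Phi,\qquad
y'=\Phi^{-(1+\mu)/2}\Bigl(k_if^3+(1+\mu)\frac{\zeta Q}{\Phi}\Bigr).
\end{equation}
In particular, $a$ and $y$ are constant where $f=0$.

Let $f$ be supported in $[\phi_-,\phi_+]$, with $\phi_\pm\ne0$. Suppose that a solution arrives at $\phi_+$ with ratio $y$, crosses the interval with $D>0$, and has $H>0$ at $\phi_-$. We denote its exit ratio by $S_f(y)$, and the factor by which its amplitude is multiplied by $\Lambda_f(y)$. Such solutions are graphs $\zeta(\phi)$ of a smooth scalar equation. Hence $S_f$ and $\Lambda_f$ are continuous on an open set of pairs $(y,k)$, and $S_f$ is increasing in $y$. A crossing depends only on the values of $f$ in the interval crossed, so Lemma~\ref{l:mono} also applies to crossings of intervals that do not contain $0$, whatever the value of $f(0)$.

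\begin{lemma}[Large ratios]\label{l:large}
Let $\zeta_0$ be the entry value of $\zeta$ and let $I(f)=\int Q\,d\phi$. Then $S_f$ and $\Lambda_f$ are defined for large $y$, and
\[
S_f(y)-y\to0,\qquad 2\zeta_0^2\ln\Lambda_f(y)\to-I(f)\qquad(y\to\infty).
\]
This holds uniformly over profiles with a common bound and a common interval $[\phi_-,\phi_+]$.
\end{lemma}

\pf As $y\to\infty$ we have $\zeta_0\to\infty$. By \eqref{eq:pl}, $d\zeta/d\phi$ is bounded for large $\zeta$. Thus $\zeta$, $D$ and $\Phi/2$ all equal $\zeta_0+O(1)$ during the crossing. From \eqref{eq:ay}, $dy/d\phi=O(\zeta_0^{-(3+\mu)/2})$ and $\ln\Lambda_f=-\int Q/(\Phi D)\,d\phi$. \done

\begin{lemma}[Brake]\label{l:brake}
There is a profile $f_B$ supported in $[-1,1]$, with $f_B(0)>0$ and $I(f_B)<0$, such that $f=\sigma f_B(\cdot/\sigma)$ has the following properties for $\sigma>0$.

(a) Every solution that arrives at $\phi=\sigma$ with $D>0$ crosses $[-\sigma,\sigma]$ with $D>0$ and leaves with $\zeta>0$.

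(b) As $\sigma\to0$, $S_f(y)\to\max(y,0)$ uniformly on $\R$, and $\Lambda_f\to1$ uniformly on $[y_0,\infty)$ for each $y_0>0$.
\end{lemma}

\pf Take $f_B=M\psi$, where $\psi$ is a profile supported in $[-1,1]$ and equal to $1$ on $[0,1/2]$. For large $M$,
\[
I(f_B)=-k_iM^3\int\psi^3\,d\phi+O(M^2)<0 .
\]
First let $\sigma=1$. At entry, $D>0$ means $\zeta>-\beta$. By Lemma~\ref{l:mono} the solution reaches $\phi=0$, with $D>0$ while $\phi>0$. By \eqref{eq:E}, $\zeta>-\beta-\alpha/2$ at $\phi=1/2$. As long as $\zeta\le0$ and $0<\phi\le1/2$, we have $\zeta'\ge k_iM^3$ and $0<D\le CM^2$. So $-d\zeta/d\phi\ge k_iM/C$, and for large $M$ the variable $\zeta$ becomes positive before $\phi=1/4$. The solution therefore stays in $U$, and Lemma~\ref{l:mono} gives (a).

An entry with $H>0$ has $D>(\beta-1/2)\phi^2>0$. Hence $S_{f_B}$ is defined, positive and increasing on $\R$. By Lemma~\ref{l:large}, $S_{f_B}(y)-\max(y,0)$ is bounded, and $\Lambda_{f_B}(y)\to1$ as $y\to\infty$.

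Finally, \eqref{eq:pl} is invariant under $(\phi,\zeta,f)\mapsto(\sigma\phi,\sigma^2\zeta,\sigma f)$ when time is divided by $\sigma$. This gives (a) for all $\sigma$, and
\[
S_f(y)=\sigma^{1-\mu}S_{f_B}(\sigma^{\mu-1}y),\qquad
\Lambda_f(y)=\Lambda_{f_B}(\sigma^{\mu-1}y),
\]
from which (b) follows. \done

\begin{lemma}[Damper]\label{l:damp}
Let $J=[1,2]$ if $r>0$ and $J=[-2,-1]$ if $r<0$. There are a profile $f_D$ supported in $J$ and a number $Y\ge1$ such that $S_{f_D}$ is defined on $[0,\infty)$ and
\[
\Lambda_{f_D}(y)<1\quad(y\ge Y),\qquad S_{f_D}(y)>y\quad(0\le y\le Y+2).
\]
\end{lemma}

\pf Divide $J$ into two edges of length $\delta<1/4$ and a central part. Take $f_D=r\phi\,\psi_\delta(\phi)$, where the cutoff $0\le\psi_\delta\le1$ is supported in $J$ and equals $1$ on the central part. There,
\[
Q=|r||\phi|^3(k_d+k_pr-k_ir^2)>0 .
\]
So $I(f_D)$ has a positive lower bound for all small $\delta$. Lemma~\ref{l:large} then provides $Y\ge1$, independent of $\delta$, with $\Lambda_{f_D}<1$ on $[Y,\infty)$.

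A solution entering with $y\ge0$ has $\zeta\ge0$ and $D>0$. By Lemma~\ref{l:mono} it crosses $J$ and retains both inequalities. Across an edge, $\zeta$ falls by at most $2\alpha\delta$. For $r>0$ this follows from \eqref{eq:E}, and for $r<0$ we have $\zeta'\ge0$. By \eqref{eq:grad}, $y$ increases with $\zeta$ and has bounded gradient on $J\times[0,\infty)$. Thus each edge lowers $y$ by at most $C\delta$.

On the central part, \eqref{eq:ay} gives $y'\ge k_i|r|^3\Phi^{-(1+\mu)/2}>0$. If $y\le Y+3$ at the end of this part, then $\zeta$, $\Phi$ and $D$ are bounded on it independently of $\delta$. In that case $y$ gains at least some $c_1>0$ independent of $\delta$. Consequently
\[
S_{f_D}(y)\ge\min(y+c_1,\,Y+3)-2C\delta .
\]
It remains to take $2C\delta<\min(c_1,1)$. \done

\begin{lemma}[Kick]\label{l:kick}
For each $\kappa_0>0$ there are a continuous function $\kappa:\mathcal K\to[\kappa_0,\infty)$ and, for all large $L$, profiles $f_L$ supported in $[L,2L]$, such that
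\[
S_{f_L}(y)\to y+\kappa,\qquad\Lambda_{f_L}(y)\to1\qquad(L\to\infty)
\]
uniformly on bounded subsets of $\R$.
\end{lemma}

\pf Fix a nonzero profile $h$ supported in $[0,1]$, so small that $b:=\beta+k_dh+k_ph^2\ge\beta/2$. For a constant $\ell>0$ put
\[
f_L(\phi)=L\,h(\theta),\qquad\theta=\frac{\phi-L}{\ell L^\mu}.
\]
Since $\mu<1$, we have $\phi=L(1+o(1))$ for $\theta\in[0,1]$. While $y$ stays in a fixed bounded set, the identity
\[
y\,\phi^{\mu-1}=(\zeta/\phi^2)\,(1+2\zeta/\phi^2)^{-(1+\mu)/2}
\]
shows that $\zeta=o(L^2)$. Hence $\Phi=L^2(1+o(1))$, $D=L^2(b+o(1))>0$ and $Q=O(L^3)$. Substituting in \eqref{eq:ay},
\[
-\frac{dy}{d\theta}=\frac{\ell k_ih^3}{b}+o(1),\qquad
\frac{d\ln a}{d\theta}=O(L^{\mu-1}).
\]
The leading term of the first estimate does not depend on the bounded set. If that set is chosen large enough, $y$ therefore remains in it during the whole crossing, for all large $L$. The limits follow with $\kappa=\ell\int_0^1k_ih^3b^{-1}d\theta$. Choose $\ell$ so that $\kappa\ge\kappa_0$ on $\mathcal K$. \done

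\subsection{Gains that admit a stabilizing norm}

\begin{theorem}\label{th:main}
Let $\mu\in(-1/2,1)$, $\mu\ne0$. There is a $\dn$-homogeneous norm for which \eqref{eq:cl} is GAS if and only if the gains satisfy \eqref{C1} and \eqref{C2}.

Moreover, let $\mathcal K$ be a compact set of gains that satisfy \eqref{C1}, and \eqref{eq:r} with a common $r\ne0$. Then a single smooth norm makes \eqref{eq:cl} GAS for all $k\in\mathcal K$.
\end{theorem}

\pf \emph{Necessity.} Fix any norm. If $k_i=0$, then $x_3$ is constant and the system is not GAS. If $k_i\ne0$ and \eqref{C1} fails, then $\chi_\mu$ has a root $\lambda>0$. The function $x_2-(1-\mu)\lambda\omega x_1$ is negative at $(1,0)$ and positive at $(0,1)$, so it vanishes at a point of the open first quadrant. At this point set
\[
x_3=\bigl(k_p+(1-\mu)\lambda(\lambda+k_d)\bigr)\omega^2x_1 .
\]
Since $\chi_\mu(\lambda)=0$, the right-hand side of \eqref{eq:cl} at $x$ equals $\lambda\omega\,\diag(1-\mu,1,1+\mu)\,x$. Thus $\tilde\dn(c\tau)x$ is a normalized solution for some $c>0$, and it escapes to infinity.

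If \eqref{C1} holds and \eqref{C2} fails, the bracket in \eqref{eq:H} is a positive semidefinite form in $(\omega x_1,x_2)$. Then $H$ is nondecreasing, and no solution starting in $\{H>0\}$ tends to the origin.

\emph{Sufficiency.} It is enough to prove the second assertion. We first show that \eqref{eq:cl} is GAS with the bandwidth $\omega_f$, where
\[
f=f_L+f_D+\sigma f_B(\cdot/\sigma),\qquad L>2,\quad 0<\sigma<1 .
\]
The damper and $Y$ are fixed first, then $\kappa_0$, and finally $L$ and $\sigma$.

\emph{Step 1: the return map.} A solution from $(0,a,ya^{1+\mu})$, with $a>0$ and $y\in\R$, enters $\{x_1>0\}$ from $\phi=+\infty$. It has ratio $-y$, and $D>0$. By Lemma~\ref{l:mono}(a,b) it reaches the brake with $D>0$. By Lemma~\ref{l:brake}(a) and Lemma~\ref{l:mono}(a,c) it keeps $D>0$ and returns to $x_1=0$ with $x_2<0$ and $x_3<0$. The point of return is $-(0,\hat a,\hat y\hat a^{1+\mu})$, where
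\[
\hat y=T(y):=S_f(-y),\qquad \hat a=\Gamma(y)a,\qquad\Gamma(y):=\Lambda_f(-y).
\]
The map $T:\R\to(0,\infty)$ is decreasing. Since the vector field is odd, the successive crossings are $\pm(0,a_n,y_na_n^{1+\mu})$, with
\[
y_{n+1}=T(y_n),\qquad a_{n+1}=\Gamma(y_n)a_n .
\]

\emph{Step 2: the crossings tend to the origin.} Put $\hat S(y)=S_{f_D}(y)$ if $r>0$, and $\hat S(y)=S_{f_D}(\max(y,0))$ if $r<0$. By Lemma~\ref{l:damp} and compactness, there is $c\in(0,1/4)$ such that $\hat S$ is defined, continuous and nondecreasing on $[-2c,\infty)$, and
\begin{equation}\label{eq:push}
\hat S(y)\ge y+3c\qquad(-2c\le y\le Y+2).
\end{equation}
In particular $\hat S\ge c$. By Lemma~\ref{l:large} we can choose $\kappa_0\ge2Y+2$ such that $|\hat S(y)-y|\le c$ for $y\ge\kappa_0-Y-1$.

The windows are crossed in the order kick, damper, brake if $r>0$, and kick, brake, damper if $r<0$. In either case, as $L\to\infty$ and $\sigma\to0$, Lemmas~\ref{l:brake} and \ref{l:kick} give the uniform limits
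\begin{align*}
T(y)&\to T_0(y):=\hat S(\kappa-y) &&\text{on }[0,\kappa+3c/2],\\
\Gamma(y)&\to\Lambda_{f_D}(\kappa-y)<1 &&\text{on }[0,\kappa-Y].
\end{align*}
For $y\in[0,Y+1]$ we have $T_0(y)=\kappa-y+e$ with $|e|\le c$. This lies in $[Y,\kappa+c]$, and \eqref{eq:push} gives
\[
T_0(T_0(y))=\hat S(y-e)\ge y+2c .
\]
We can therefore fix $L$, $\sigma$ and $q<1$ such that
\[
T(T(y))\ge y+c\ \text{ on }[0,Y+1],\qquad
T(Y+1)\le\kappa-Y,\qquad
\Gamma\le q\ \text{ on }[0,\kappa-Y].
\]
For $n\ge1$ we have $y_n>0$. Since $T\circ T$ is increasing,
\[
y_{n+2}\ge\min(y_n,Y+1)+c .
\]
Thus $y_n\ge Y+1$ for all large $n$, and consequently $0<y_{n+1}\le\kappa-Y$. From then on $a_n$ decreases geometrically while $y_n$ stays bounded. The crossings tend to the origin, so $\inf R=0$.

\emph{Step 3: the remaining solutions.} Consider a solution from $(0,0,z)$, where by symmetry $z>0$. Continuity of the field gives $x_2=zt+o(t)$ and $x_1=zt^2/2+o(t^2)$. Since $\beta>1/2$, we get $\phi\to+\infty$ as $t\downarrow0$. So initially $f=0$, $H=0$ and $D=(\beta-1/2)\phi^2>0$. As in Step 1, the solution returns to $x_1=0$ with $x_2<0$, and Step 2 applies.

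Now consider a normalized solution that never meets $x_1=0$, say with $x_1>0$. By Lemma~\ref{l:mono}(c), $x_3$ stays positive. It is nonincreasing, so it converges. Suppose that $\inf R>0$. A subsequence of
\[
\tilde\dn\bigl(-\ln R(x(n))\bigr)\,x(n+\cdot)
\]
then converges to a normalized solution $\bar x$ with $\bar x_1\ge0$ and $\bar x_3$ constant. Hence $\omega_f=0$ along $\bar x$ wherever $\bar x_1>0$. The feedback terms in \eqref{eq:cl} also vanish where $\bar x_1=0$.

In the original time, $\bar x$ is therefore a nonzero solution of $\dot x_1=x_2$, $\dot x_2=x_3$, $\dot x_3=0$. It is traversed for all $t\ge0$, because each bounded $t$-interval takes finite normalized time. Its first component is a nonzero, nonnegative polynomial of degree at most two. Since $\beta>1/2$, this implies $\phi\to0$ as $t\to\infty$. As $f(0)>0$, we obtain $\omega_f>0$ for large $t$, a contradiction.

\emph{Step 4: from the bandwidth to a norm.} By Lemma~\ref{l:rob}(a), the system with bandwidth $\omega_f$ is GAS for each $k\in\mathcal K$. Let $\omega$ be the bandwidth equal to $\omega_f+\eta$ on the unit circle. By Lemma~\ref{l:rob}(b) and compactness of $\mathcal K$, some $\eta>0$ preserves GAS for all $k\in\mathcal K$. The required norm is $\|\xi\|_\dn=\omega(\xi)^{1/\mu}$. \done

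Theorem~\ref{th:main} has the following consequences.
\begin{itemize}
\item All positive gains admit a stabilizing norm, however badly $k_pk_d>k_i$ fails. One norm serves any compact set of positive gains, since a small $r>0$ satisfies \eqref{eq:r} on it.
\item The derivative term or the proportional term may be omitted when the other two gains are positive. They cannot both be omitted. The controller with $k_d=0$ still measures $\dot\epsilon$, through the norm.
\item Both terms may have the wrong sign. For $k=(-\tfrac12,-\tfrac1{20},1)$ and $0<|\mu|<1/2$, we have $k_p^2+4k_ik_d=\tfrac1{20}$ and $\chi_\mu(\lambda)\ge\tfrac34\lambda^3-\tfrac1{20}\lambda^2-\tfrac34\lambda+1>0$ for $\lambda\ge0$.
\end{itemize}

\subsection{Destabilizing norms and small degrees}

\begin{theorem}\label{th:bad}
For every nonzero $\mu\in(-1/2,1)$ and every $k\in\R^3$, there is a smooth norm for which \eqref{eq:cl} is not GAS.
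\end{theorem}

\pf By Theorem~\ref{th:main} we may assume \eqref{C1} and \eqref{C2}. Take $f=f_L+f_B$, and define $T$ and $\Gamma$ as in Step 1 above. Since $I(f_B)<0$, Lemma~\ref{l:large} gives $\kappa_0\ge3$ such that $\Lambda_{f_B}(y)>1$ and $|S_{f_B}(y)-y|\le1/2$ for $y\ge\kappa_0/3$. By Lemma~\ref{l:kick}, for large $L$,
\begin{equation}\label{eq:grow}
T(\kappa/3)>\kappa/3,\qquad T(2\kappa/3)<2\kappa/3,\qquad
\Gamma>1\ \text{ on }[\kappa/3,2\kappa/3].
\end{equation}
The arcs that define these returns avoid $\xi=0$, so the field is smooth near them. They meet $x_1=0$ only at their ends, and transversally. Hence $T$ and $\Gamma$ remain continuous, and \eqref{eq:grow} remains true, when a small $\eta>0$ is added to $\omega_f$ on the unit circle. For the resulting norm, $T$ has a fixed point at which $\Gamma>1$. The amplitudes $a_n$ of the corresponding solution grow geometrically. \done

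The dilation depends on $\mu$, so a statement about $\mu\to0$ concerns a family of norms. Theorem~\ref{th:bad} shows that the upgrade theorem of \cite{LCP} needs a restriction on that family. To quantify it, define the \emph{logarithmic distortion} of a norm by
\[
\Delta=\max_{|\xi|=1}\bigl|\ln\|\xi\|_\dn\bigr| .
\]

\begin{theorem}\label{th:dist}
Fix gains for which $\chi_0$ is Hurwitz or has a root with positive real part.

(a) There is $c>0$ such that, whenever $|\mu|(1+\Delta)\le c$, the hPID loop is GAS if and only if $\chi_0$ is Hurwitz.

(b) Suppose also that \eqref{C1} holds at $\mu=0$ and that \eqref{C2} holds; both are automatic if $\chi_0$ is Hurwitz. Then there are $C,\mu_0>0$ such that, for every $0<|\mu|\le\mu_0$, the smooth norms with $\Delta\le C/|\mu|$ include both a stabilizing and a nonstabilizing one.
\end{theorem}

\pf (a) We have $|\mu|\le c$, and $e^{-c}\le\omega\le e^c$ on the unit circle. For small $c$ the system is therefore close to the linear loop $\dot x=Ax$. If $A$ is Hurwitz, apply Lemma~\ref{l:rob}(b).

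Otherwise choose $\gamma>0$ such that $A-\gamma I_3$ has no eigenvalue on the imaginary axis and at least one with positive real part. The difference of Lyapunov forms on its unstable and stable subspaces is a quadratic form $W$ that is positive somewhere and satisfies $\dot W>2\gamma W$ for $x\ne0$. Apply Lemma~\ref{l:rob}(c).

(b) The proofs of Theorems~\ref{th:main} and \ref{th:bad} use $\mu\ne0$ only to pass from a bandwidth to a norm. At $\mu=0$ they produce two smooth positive bandwidths, one giving GAS and the other satisfying \eqref{eq:grow}. Keep their values on the unit circle fixed and vary $\mu$. For small $|\mu|$ the first property persists by Lemma~\ref{l:rob}(b), and the second by transversality. The norms $\omega^{1/\mu}$ have $\Delta=|\mu|^{-1}\max_{|\xi|=1}|\ln\omega|$. \done

For families with bounded $\Delta$, such as $\gamma_1|x_1|^{1/(1-\mu)}+\gamma_2|x_2|$ with fixed positive weights, part (a) recovers the upgrade theorem and adds its converse away from marginal gains. The same conclusions hold whenever $\Delta=o(1/|\mu|)$. By part (b), this cannot be relaxed to $\Delta=O(1/|\mu|)$.

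\section{Application to a robotic joint with unknown payload}

Consider a single joint with unknown constant inertia $m>0$ and unknown constant load $p$:
\begin{equation}\label{eq:joint}
m\ddot\epsilon=u+p .
\end{equation}
Under \eqref{eq:hpid} the closed loop is \eqref{eq:cl} with gains $k/m$. A linear PID with positive gains regulates \eqref{eq:joint} only for $m<k_pk_d/k_i$. The next result shows how far the norm can move this limit when the gains are left unchanged.

\begin{theorem}\label{th:mass}
Let $\mu\in(-1/2,1)$, $\mu\ne0$. Let $k_i>0$, and let $k_p,k_d\ge0$ be not both zero.

(a) For any $0<m_1\le m_2<\infty$, one smooth norm makes the loop \eqref{eq:hpid}, \eqref{eq:joint} GAS for all $m\in[m_1,m_2]$.

(b) For each fixed norm, the loop fails to be GAS for all sufficiently large $m$.
\end{theorem}

\pf (a) The compact set $\{k/m:m_1\le m\le m_2\}$ satisfies \eqref{C1}. A small $r>0$ satisfies \eqref{eq:r} for $k$, and hence for every $k/m$. Apply Theorem~\ref{th:main}.

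(b) Put $\nu=m^{-1/3}$ and $z=(x_1,x_2/\nu,x_3/\nu^2)$, and use $\nu t$ as time. The loop becomes the homogeneous system
\[
\dot z_1=z_2,\qquad
\dot z_2=z_3-\nu\bigl(k_p\omega^2z_1+k_d\,\omega\,\nu z_2\bigr),\qquad
\dot z_3=-k_i\omega^3z_1,
\]
where $\omega=\omega(z_1,\nu z_2)$. The functions $\omega^2x_1$, $\omega x_2$ and $\omega^3x_1$ are continuous on $\R^2$. So, as $\nu\to0$, this system converges to
\[
\dot z_1=z_2,\qquad\dot z_2=z_3,\qquad\dot z_3=-k_i\,\omega(z_1,0)^3z_1 .
\]
For the limit system, $W=z_2^2-2z_1z_3$ satisfies $\dot W=2k_i\omega(z_1,0)^3z_1^2$, which is positive for $z_1\ne0$. Along a nonzero solution $z_1$ cannot vanish on an interval. Thus $W$ increases strictly, and Lemma~\ref{l:rob}(c) applies. \done

The regulation in part (a) is finite-time for $\mu<0$ and nearly fixed-time for $\mu>0$. Neither $m$ nor $p$ is used by the controller.

\section{Conclusion}

For the double integrator at a fixed nonzero degree in $(-1/2,1)$, stability of the linear PID is neither necessary nor sufficient for stability of the hPID with the same gains. Only three obstructions survive every choice of norm: a zero integral gain, an escaping self-similar solution, and monotonicity of $x_2^2-2x_1x_3$. When all three are absent, some smooth norms stabilize the loop and others destabilize it.

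These are existence results. The norms come from a limiting construction, and we make no claim about their transient quality or their sensitivity to noise. They need not be canonical, have convex unit balls, or be even in each coordinate separately. The exact gain sets for those narrower classes of norms, and for dynamically coupled joints, are not determined here.

\end{document}
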